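# Arbitrage upper bounds on books of basket options with bid-ask spreads

Claude

*Autonomous unpublished manuscript*

**Abstract**

Peña, Vera, and Zuluaga (2012) proved that the cheapest static super-replication of one basket option, by vanilla calls quoted with bid-ask spreads, is a linear program of linear size. We extend their theorem to a *book*: a sum of any number of basket calls, basket puts, and spread options with one maturity. Let $N$ count the quotes and nonzero weights. If the weights and listed strikes are $B$-bit integers, and deleting $t$ options leaves a balanced sign pattern, then a linear program of size $O(2^tB^2N\log N)$ suffices. For descriptions of the set of super-replicating portfolios, neither the factor $\log N$ nor the base $2$ can be improved. For balanced books ($t=0$) and arbitrage-free quotes, we also obtain an explicit formula for the bound and evaluate it with $O(\log N)$ minimum cuts. For a single option, the formula gives the bound and an optimal portfolio in $O(N)$ operations.

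*Keywords:* Option pricing, arbitrage bounds, bid-ask spreads, linear programming, extended formulations

## 1. Introduction

The seller of a European claim can remove all model risk by buying a portfolio of traded options that pays at least as much in every scenario. The least cost of such a portfolio is the *static-arbitrage upper bound* of the claim. A dealer usually sells many basket options on overlapping sets of assets. Hedging them together can be strictly cheaper than hedging them one at a time, so we study the bound for the whole book.

For one option and no bid-ask spreads, explicit solutions are given by d'Aspremont and El Ghaoui (2006), Hobson, Laurence, and Wang (2005), Laurence and Wang (2008), and Peña, Vera, and Zuluaga (2008). With spreads, Peña et al. (2012, Theorem 2) give a linear program whose size is linear in the number of quotes. Their construction treats each affine piece of the payoff separately, so for $k$ options it can grow by a factor $2^k$. Peña, Saynac, Vera, and Zuluaga (2010) and Neufeld, Papapantoleon, and Xiang (2023) handle more general markets, the latter with arbitrary continuous piecewise affine payoffs, by solving mixed-integer subproblems. In the single-asset model of Liang, Nutz, Sheng, and Tissot-Daguette (2026), convex claims are priced by one ask distribution. There the underlying has no spread, whereas here it may.

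Problems with marginal information are also closely related. Chen, Ma, Natarajan, Simchi-Levi, and Yan (2022) show that worst-case expectations of linear programming values are NP-hard in general and tractable under a lattice condition. Natarajan, Padmanabhan, and Ramachandra (2023) obtain further polynomial cases through submodularity. The *balanced* books defined below are supermodular after a change of signs, and we do not claim their polynomial solvability as new. They include every single option and every book of calls and puts on long-only baskets. For these books, the standard minimum-cut construction (Picard and Ratliff, 1975; Ishikawa, 2003) leads to a linear program whose size can be quadratic in the number $N$ of quotes and nonzero weights.

We make three contributions.

1. For balanced books with $B$-bit data we reduce the size to $O(B^2N\log N)$. If $t$ options must be deleted to reach balance, the size is multiplied by $2^t$. The precise bound (Theorem 3) allows real data and contains the theorem of Peña et al. (2012) as the case $k=1$.
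2. We show that a description of the super-replicating portfolios may need $\Omega(N\log N)$ inequalities when $t=0$, and $2^{(1-o(1))t}$ inequalities with $N$ polynomial in $t$. Both hold with weights in $\{0,\pm1\}$ and equally spaced strikes (Theorem 4).
3. For balanced books and arbitrage-free quotes we find the bound explicitly (Theorem 5) and compute it with $O(\log N)$ minimum cuts. For the original one-option problem, we replace the linear-size program by a linear-time algorithm (Theorem 6).

The size reduction builds on the sorting-network description of the permutahedron due to Goemans (2015); see also Kaibel and Pashkovich (2011). The lower bounds use the face count of Goemans and the covering method of Yannakakis (1991) and Fiorini et al. (2015), with a large-alphabet variant of the induction of Kaibel and Weltge (2015). The explicit formula extends the comonotone bound for fixed marginals (Tchen, 1980).

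Section 2 states the results, Section 3 gives two examples, and Section 4 contains the proofs.

## 2. Static-arbitrage upper bounds for a book

Asset $i\in\{1,\dots,n\}$ has listed strikes $0=K_{i0}<\dots<K_{im_i}$. The corresponding calls have ask and bid prices $\overline p_{ij}\ge\underline p_{ij}\ge0$. All options have the same maturity, and the interest rate is zero. Cash $z$ and call positions $y$ pay
$$\pi_{y,z}(s)=z+\sum_{i,j}y_{ij}(s_i-K_{ij})^+ .$$
For a payoff $g$, let $SR(g)=\{(y,z):\pi_{y,z}\ge g\text{ on }\mathbb R^n_+\}$. The upper bound is
$$U(g)=\inf\Big\{z+\sum_{i,j}(\overline p_{ij}\overline y_{ij}-\underline p_{ij}\underline y_{ij}):\ (\overline y-\underline y,z)\in SR(g),\ \ \overline y,\underline y\ge0\Big\}.\tag{1}$$

A *book* is a payoff
$$g(s)=\sum_{\ell=1}^k(\omega_\ell\cdot s-\kappa_\ell)^+,\qquad \omega_\ell\in\mathbb R^n\setminus\{0\},\quad\kappa_\ell\in\mathbb R .$$
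Positive quantities are absorbed in $(\omega_\ell,\kappa_\ell)$, and negating this pair turns a call into a put. Negative quantities are not allowed. Let $d_i$ be the number of options with $\omega_{\ell i}\ne0$, and put $N=\sum_i(m_i+1+d_i)$.

The book is *balanced* if there are signs $\varepsilon_i,\eta_\ell\in\{\pm1\}$ such that
$$w_{\ell i}:=\eta_\ell\,\varepsilon_i\,\omega_{\ell i}\ge0\quad\text{for all }\ell,i.$$
Besides the examples in Section 1, this covers all books of spread options between two fixed disjoint groups of assets.

A *lifted description* of a set is a system of linear equations and inequalities, with auxiliary variables, whose solutions project onto that set. Its *size* is the total number of variables, constraints, and nonzero coefficients.

### 2.1. Super-replication of a book

Assume $g$ is balanced. List the strikes of asset $i$ as $L_{i0},\dots,L_{im_i}$, in increasing order if $\varepsilon_i=1$ and in decreasing order otherwise. Put
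$$\delta_{ij}=|L_{ij}-L_{i,j-1}|,\quad s^0=(L_{i0})_i,\quad b_\ell=\eta_\ell(\kappa_\ell-\omega_\ell\cdot s^0),\quad A(s)=\sum_{\ell:\,\eta_\ell=-1}(\omega_\ell\cdot s-\kappa_\ell).$$
Let $h_0=(\pi_{y,z}-A)(s^0)$, and let $h_{ij}$ be the change in $\pi_{y,z}-A$ when $s_i$ moves from $L_{i,j-1}$ to $L_{ij}$. The slopes of $\pi_{y,z}$ are partial sums of the $y_{ij}$. Hence $h$ is determined from $(y,z)$ by linear equations of total size $O(N)$.

For $a\in\mathbb R^d_+$ and $\delta\in\mathbb R^m_+$, define the polytope
$$Z(a,\delta)=\Big\{(u,v):\ u_\ell=\sum_jx_{\ell j},\ \ v_j=\sum_\ell(a_\ell\delta_j-x_{\ell j})\ \text{ for some }0\le x_{\ell j}\le a_\ell\delta_j\Big\}.$$
Let $w^i$ list the $d_i$ nonzero numbers $w_{\ell i}$, and let $\delta^i=(\delta_{ij})_{j=1}^{m_i}$. Consider the following system, in which $u^i_\ell=0$ when $w_{\ell i}=0$:
$$\begin{aligned}
&(u^i,v^i)\in Z(w^i,\delta^i),\qquad \sum_jy_{ij}\ge\sum_\ell\omega_{\ell i}^+ &&\text{for all } i,\\
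&\xi_{ij}=\xi_{i,j-1}+h_{ij}-v^i_j&&\text{for all } i\text{ and }j\ge1,\\
&\beta_\ell\ge\sum_iu^i_\ell-b_\ell&&\text{for all }\ell,\\
&h_0\ge\sum_i\xi_{i0}+\sum_\ell\beta_\ell,\qquad\xi\ge0,\quad\beta\ge0.
\end{aligned}\tag{2}$$

**Lemma 1.** *For a balanced book $g$, system (2) and the equations for $h$ form a lifted description of $SR(g)$.*

The definition of $Z(a,\delta)$ uses $dm$ variables, and the main step is to avoid them. Let $\rho(a)$ be the least number of $0/1$ vectors of which $a$ is a nonnegative combination. It is at most the number of distinct entries of $a$. By binary expansion, it is also at most $B$ if the entries are integers below $2^B$ in some common unit.

**Lemma 2.** *For positive vectors $a\in\mathbb R^d$ and $\delta\in\mathbb R^m$ with $d,m\ge1$, the polytope $Z(a,\delta)$ has a lifted description of size*
$$O\big(\rho(a)\rho(\delta)(d+m)\log(1+\min\{d,m\})\big).$$

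For any book, put $\rho_i=\rho\big((|\omega_{\ell i}|)_\ell\big)\,\rho\big((K_{ij}-K_{i,j-1})_j\big)$.

**Theorem 3.** *Suppose that deleting $t\ge0$ options from the book $g$ leaves a balanced book. Then $SR(g)$ has a lifted description, and (1) is a linear program, of size*
$$O\Big(2^t\Big[N+\sum_{i=1}^n\min\big\{d_im_i,\ \rho_i(d_i+m_i)\log(1+\min\{d_i,m_i\})\big\}\Big]\Big).\tag{3}$$
*In particular, the size is $O(N)$ for one option with arbitrary real data. It is $O(2^tB^2N\log N)$ if the weights and listed strikes are integers of absolute value below $2^B$.*

**Remark 1.** The description does not depend on the quotes. Convex piecewise linear trading costs, such as those of an order book with finite depth, and linear position limits can therefore be added. The logarithm comes from the sorting networks of Ajtai, Komlós, and Szemerédi (1983), whose constants are large. The networks of Batcher (1968) have small constants and cost one more logarithm.

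**Theorem 4.** *For each integer $r\ge1$ there are books with weights in $\{0,\pm1\}$ and all $\rho_i=1$ as follows.*

*(a) A balanced book with $N=5r+1$, for which every lifted description of $SR(g)$ has at least $r\log_2(r+1)$ inequalities.*

*(b) A book with $k=r2^r$ options and $N\le2k^4$, for which every lifted description of $SR(g)$ has at least $2^k(2r+2)^{-k/r}=2^{(1-o(1))k}$ inequalities.*

By (a), linear size does not extend from one option to balanced books. Since $t=k-1$ is always admissible, (b) excludes any bound $c^{\,t}N^{O(1)}$ with $c<2$. These lower bounds concern descriptions of $SR(g)$, not programs tailored to particular quotes. We make no optimality claim about the dependence on $\rho_i$.

### 2.2. An explicit bound

Call the quotes *arbitrage-free* if $U(0)=0$. For $\tau\in[0,1]$ define
$$\overline G_i(\tau)=\min_j\,(\overline p_{ij}+\tau K_{ij}).$$
Let $\tau_{ij}$ be the least $\tau\in[0,1]$ with $\underline p_{ij}+\tau K_{ij}\le\overline G_i(\tau)$. We show below that it exists for arbitrage-free quotes. Put
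$$f_i^*=\max_j\,(\underline p_{ij}+\tau_{ij}K_{ij}),\qquad \underline G_i=\min\{f_i^*,\overline G_i\}.$$
Given signs $\varepsilon$, define for all but finitely many $\tau$ the box
$$\Omega(\tau)=\prod_{i=1}^n\big[\underline G_i'(\tau^{(i)}),\ \overline G_i'(\tau^{(i)})\big],\qquad \tau^{(i)}=\begin{cases}\tau&\text{if }\varepsilon_i=1,\\1-\tau&\text{if }\varepsilon_i=-1.\end{cases}$$
For a convex Lipschitz function $g:\mathbb R^n\to\mathbb R$, let $\lambda_i=\lim_{r\to\infty}g(re_i)/r$, where $e_i$ is the $i$th unit vector. For a book, $\lambda_i=\sum_\ell\omega_{\ell i}^+$. The symbol $\circ$ denotes the componentwise product.

**Theorem 5.** *Assume the quotes are arbitrage-free, $g$ is convex and Lipschitz, and $x\mapsto g(\varepsilon\circ x)$ is supermodular. Then*
$$U(g)=\sum_{i=1}^n\max\{\lambda_i\underline G_i(0),\lambda_i\overline G_i(0)\}+\int_0^1\max_{s\in\Omega(\tau)}g(s)\,d\tau.\tag{4}$$

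This applies to every balanced book, because
$$g(\varepsilon\circ x)=A(\varepsilon\circ x)+\sum_\ell(w_\ell\cdot x-\eta_\ell\kappa_\ell)^+\tag{5}$$
and a convex function of a nonnegative linear form is supermodular.

In the next theorem, arithmetic operations and comparisons have unit cost.

**Theorem 6.** *Assume the quotes are arbitrage-free.*

*(a) For a balanced book, $U(g)$ can be computed with $O(\log N)$ minimum cuts in networks with $O(N)$ arcs, and $O(N\log^2N)$ further operations. If all $\omega_{\ell i}$, $\kappa_\ell$, $K_{ij}$ are integers bounded by a polynomial in $N$, then $N^{1+o(1)}$ operations suffice.*

*(b) For $g(s)=(\omega\cdot s-\kappa)^+$, with weights of any sign,*
$$U(g)=\max_{0\le\tau\le1}\Big\{\sum_{\omega_i>0}\omega_i\overline G_i(\tau)+\sum_{\omega_i<0}\omega_i\big(f_i^*-\overline G_i(1-\tau)\big)^+-\kappa\tau\Big\}.\tag{6}$$
*This value and an optimal portfolio can be computed in $O(N)$ operations.*

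## 3. Some numerical examples

Both examples can be checked by hand.

### 3.1. The DJX option

Take the quotes in Tables 1 and 2 of Peña et al. (2012), with all weights $0.071$ and $\kappa=80$. The function $\sum_i\overline G_i$ has a kink at $\tau=(82.80-3.60)/80=0.99$, caused by UTX. There its slope falls from $1187.5$ to $1107.5$, crossing $80/0.071$. Thus (6) gives
$$U=0.071\times1395.595-80\times0.99=19.887245,$$
in agreement with their linear programming value $19.8872$.

### 3.2. Hedging two options together

Take three assets with strikes $0$ and $1$. Each asset has bid $0.4$ and ask $0.6$, and each call with strike $1$ has price zero. Then $\overline G_i(\tau)=\min\{0.6,\tau\}$ and $f_i^*=0.4$. Consider the balanced book
$$g(s)=(s_1+s_2-1)^++(1-s_2-s_3)^+ .$$
By (6), each option alone has bound $0.6$. The box $\Omega(\tau)$ is successively $\{(1,1,1)\}$, $[0,1]^3$, and $\{0\}$, and $g$ has maximum $1$ on each. Hence $U(g)=1$, while separate hedges cost $1.2$.

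## 4. Proofs

Let $\Gamma=\prod_i\{K_{i0},\dots,K_{im_i}\}$ be the grid of strikes. We use the following standard reduction throughout.

**Lemma 7.** *Let $g$ be convex and Lipschitz. Then $(y,z)\in SR(g)$ if and only if $\pi_{y,z}\ge g$ on $\Gamma$ and $\sum_jy_{ij}\ge\lambda_i$ for all $i$.*

*Proof.* Necessity of the slope condition follows by taking $s=re_i$ with $r\to\infty$. For sufficiency, $\pi_{y,z}-g$ is concave on each bounded cell of the grid, so it is nonnegative there. Beyond $K_{im_i}$, the slope of $\pi_{y,z}$ in coordinate $i$ is $\sum_jy_{ij}$. By convexity, every difference quotient of $g$ in direction $e_i$ is at most $\lambda_i$. The inequality therefore extends to $\mathbb R^n_+$. ∎

### 4.1. Proof of Lemma 1

The idea is to interpolate the grid inequalities and apply the minimax theorem. Optimizing each $x_{\ell j}$ separately gives, for all real vectors $\tau$ and $F$,
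$$\min_{(u,v)\in Z(a,\delta)}(u\cdot\tau+v\cdot F)=\sum_{\ell,j}a_\ell\delta_j\min\{\tau_\ell,F_j\}.\tag{7}$$
By (5), the inequality $\pi_{y,z}\ge g$ holds at the grid point $(L_{i,J_i})_i$ if and only if, for every set $T$ of options,
$$h_0+\sum_i\sum_{j=1}^{J_i}h_{ij}\ \ge\ \sum_{\ell\in T}\Big(\sum_i\sum_{j=1}^{J_i}w_{\ell i}\delta_{ij}-b_\ell\Big).\tag{8}$$
The slope condition of Lemma 7 is part of (2). It remains to show that the rest of (2) is solvable exactly when (8) holds for all $J$ and $T$.

Assume (2). Since $\xi_{i,J_i}\ge0$, we have $\sum_{j\le J_i}h_{ij}\ge\sum_{j\le J_i}v^i_j-\xi_{i0}$. Hence the left side of (8) is at least
$$\sum_i\Big(\sum_{\ell\in T}u^i_\ell+\sum_{j\le J_i}v^i_j\Big)-\sum_{\ell\in T}b_\ell .$$
Applying (7) to indicator vectors gives (8).

Conversely, assume (8). Let $D$ be the polytope of all $(\tau,F)$ with $\tau\in[0,1]^k$ and $1\ge F_{i1}\ge\dots\ge F_{im_i}\ge0$ for each $i$. On $D\times\prod_iZ(w^i,\delta^i)$ consider the bi-affine function
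$$\Psi=h_0+\sum_{i,j}(h_{ij}-v^i_j)F_{ij}+\sum_\ell\Big(b_\ell-\sum_iu^i_\ell\Big)\tau_\ell .$$
By (7),
$$\max_{u,v}\Psi=h_0+\sum_{i,j}h_{ij}F_{ij}+b\cdot\tau-\sum_{\ell,i,j}w_{\ell i}\delta_{ij}\min\{\tau_\ell,F_{ij}\}.$$
This is the integral over $r\in(0,1)$ of the slack in (8) for $T=\{\ell:\tau_\ell>r\}$ and $J_i=|\{j:F_{ij}>r\}|$. It is therefore nonnegative. By the minimax theorem, one choice of $(u,v)$ makes $\Psi\ge0$ on all of $D$. For this choice put
$$\xi_{i0}=\max_{0\le J\le m_i}\sum_{j=1}^J(v^i_j-h_{ij}),\qquad\beta_\ell=\Big(\sum_iu^i_\ell-b_\ell\Big)^+ .$$
The recursion in (2) then gives $\xi\ge0$, and $h_0-\sum_i\xi_{i0}-\sum_\ell\beta_\ell=\min_D\Psi\ge0$. ∎

### 4.2. Proof of Lemma 2

We first treat all-ones vectors, using three sorting networks. Write $c^\downarrow$ for the nonincreasing rearrangement of $c$, and let $\iota_r=(0,1,\dots,r-1)$. The first claim is the construction of Goemans (2015).

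**Claim 1.** *There is a set $W_r\subseteq\mathbb R^r\times\mathbb R^r$ with a lifted description of size $O(r\log(1+r))$ such that:*

*(i) $(x,\bar x)\in W_r$ whenever $\bar x$ is the nondecreasing rearrangement of $x$;*

*(ii) if $(x,\bar x)\in W_r$, then $x\cdot c\ge\bar x\cdot c^\downarrow$ for all $c\in\mathbb R^r$.*

**Claim 2.** *We have $(u,v)\in Z(\mathbf 1_d,\mathbf 1_m)$ if and only if there are $\bar u,\bar v$ with*
$$(u,\bar u)\in W_d,\qquad(v,\bar v)\in W_m,\qquad\big((\bar u+\iota_d,\ \bar v+\iota_m),\ \iota_{d+m}\big)\in W_{d+m}.\tag{9}$$

A closed convex set is determined by its support function, and the right side of (7) is bilinear in $(a,\delta)$. So if $a=\sum_p\alpha_pa^p$ and $\delta=\sum_q\gamma_q\delta^q$, with nonnegative coefficients and vectors, then $Z(a,\delta)$ is the Minkowski sum
$$Z(a,\delta)=\sum_{p,q}\alpha_p\gamma_qZ(a^p,\delta^q).\tag{10}$$
Thus $Z(a,\delta)$ is a sum of $\rho(a)\rho(\delta)$ scaled polytopes with $0/1$ arguments.

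Suppose $d\ge m$; the other case is symmetric. Split the support of each $a^p$ into at most $\lceil d/m\rceil$ blocks of at most $m$ coordinates, and apply (10) again. Apart from coordinates that vanish identically, each summand is a multiple of some $Z(\mathbf 1_{d'},\mathbf 1_{m'})$ with $d',m'\le m$. By Claim 2 it has a description of size $O(m\log(1+m))$. The equations that add the summands have $O(m)$ coefficients per summand, and the stated bound follows. ∎

We now prove the two claims.

*Proof of Claim 1.* By Ajtai et al. (1983), a fixed sequence of $O(r\log(1+r))$ comparators sorts every vector in $\mathbb R^r$. For a comparator with inputs $\alpha,\alpha'$, introduce outputs $\alpha_-,\alpha_+$ and impose
$$\alpha_-+\alpha_+=\alpha+\alpha',\qquad\alpha_-\le\alpha,\qquad\alpha_-\le\alpha'.$$
Let $x$ be the input of the network and $\bar x$ its output, and require $\bar x$ to be nondecreasing. Running the network proves (i).

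In any solution, $(\alpha,\alpha')$ is a convex combination of $(\alpha_-,\alpha_+)$ and $(\alpha_+,\alpha_-)$. By induction, $x$ is a convex combination of permutations of $\bar x$. The rearrangement inequality gives (ii). ∎

*Proof of Claim 2.* For $c\in\mathbb R^r$, put $\mu(c)=\sum_{p<q}\min\{c_p,c_q\}=\iota_r\cdot c^\downarrow$. If (9) holds, three applications of (ii) give
$$\begin{aligned}u\cdot\tau+v\cdot F&\ge\bar u\cdot\tau^\downarrow+\bar v\cdot F^\downarrow\\&=(\bar u+\iota_d,\bar v+\iota_m)\cdot(\tau^\downarrow,F^\downarrow)-\mu(\tau)-\mu(F)\\&\ge\mu(\tau,F)-\mu(\tau)-\mu(F)=\sum_{\ell,j}\min\{\tau_\ell,F_j\}.\end{aligned}$$

To attain equality, merge $\tau^\downarrow$ and $F^\downarrow$ into one nonincreasing list, keeping the order within each. Let $\bar u_\ell$ count the entries of $F^\downarrow$ that precede $\tau^\downarrow_\ell$, and let $\bar v_j$ count the entries of $\tau^\downarrow$ that precede $F_j^\downarrow$. Both vectors are nondecreasing. The vector $(\bar u+\iota_d,\bar v+\iota_m)$ records positions in the merged list, so it is a permutation of $\iota_{d+m}$. Obtain $u,v$ from $\bar u,\bar v$ by undoing the sorting of $\tau,F$. Then (9) holds by (i), and both inequalities above are equalities.

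So the polyhedron described by (9) has the same support function as $Z(\mathbf 1_d,\mathbf 1_m)$. ∎

### 4.3. Proof of Theorem 3

Let $t=0$. Apart from the constraints $(u^i,v^i)\in Z(w^i,\delta^i)$, the description in Lemma 1 has size $O(N)$. For each $i$, use the smaller of two descriptions of $Z(w^i,\delta^i)$: its definition, of size $O(d_im_i+d_i+m_i)$, or, if $d_im_i>0$, that of Lemma 2. This gives (3).

In general, let $T_0$ be the set of deleted options and $g_0$ the remaining book. Deletion does not increase any $d_i$ or $\rho_i$. We have
$$SR(g)=\bigcap_{T\subseteq T_0}SR\Big(g_0+\sum_{\ell\in T}(\omega_\ell\cdot s-\kappa_\ell)\Big).$$
Each of these $2^t$ sets is a translate of $SR(g_0)$ in the coordinates $z$ and $y_{i0}$, and (3) follows. The two special cases use $d_i\le1$ and $\rho_i\le B^2$, respectively. ∎

### 4.4. Proof of Theorem 4

Fix a lifted description of $SR(g)$, with solution set $Q$ and set of inequalities $E$. Call a portfolio *tight at $s$* if its payoff at $s$ equals $g(s)$. For $s\ge0$, the points of $Q$ whose portfolio is tight at $s$ form a face of $Q$. If this face is nonempty, there is a set $E_s\subseteq E$ such that
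$$\text{a point of }Q\text{ is tight at }s\iff\text{all inequalities in }E_s\text{ are active at that point.}\tag{11}$$

*Proof of (a).* Asset $0$ has strikes $0,1,\dots,r$, and assets $1,\dots,r$ have strikes $0,r$. The book $g(s)=\sum_{\ell=1}^r(s_\ell-s_0)^+$ is balanced and has $N=5r+1$. For $\phi\in\{0,\dots,r\}^r$, put-call parity shows that
$$P_\phi(s)=\sum_{\ell=1}^r\Big[(\phi_\ell-s_0)^++\Big(1-\frac{\phi_\ell}r\Big)s_\ell+\frac{\phi_\ell}r(s_\ell-r)^+\Big]$$
is the payoff of a portfolio. Its $\ell$th term is at least $(\phi_\ell-s_0)^++(s_\ell-\phi_\ell)^+\ge(s_\ell-s_0)^+$, so it super-replicates $g$.

At a grid point, the $\ell$th term equals $(s_\ell-s_0)^+$ exactly when either $s_\ell=0$ and $s_0\ge\phi_\ell$, or $s_\ell=r$ and $s_0\le\phi_\ell$. Thus $\phi_\ell$ is the largest $s_0$ among the tight grid points with $s_\ell=r$. Distinct vectors $\phi$ therefore have distinct sets of tight points. By (11), their lifts have distinct sets of active inequalities, so $2^{|E|}\ge(r+1)^r$. ∎

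*Proof of (b).* Let $\Sigma=\{0,1\}^r$ and $q=2^r$. For $x=(x^1,\dots,x^p)\in\Sigma^p$ and a tuple $C=(C_1,\dots,C_p)$ of subsets of $\Sigma$, put $\nu(C,x)=|\{j:x^j\notin C_j\}|$.

**Claim 3.** *If a product set $\mathcal C\times\mathcal X$ contains no pair with $\nu=1$, then it contains at most $((r+1)2^q)^p$ pairs with $\nu=0$.*

Take $p=q$ and identify $\{0,1\}^k$ with $\Sigma^q$. Introduce one asset $i=(j,j',\alpha,\alpha')$, with strikes $0,1$, for all $j<j'$ and $\alpha,\alpha'\in\Sigma$. Let $D_i(x)$ be the Hamming distance between $(x^j,x^{j'})$ and $(\alpha,\alpha')$. It is affine in $x$, with $2r$ coefficients equal to $\pm1$ and the others zero. Define the weights by
$$\sum_\ell x_\ell\,(\omega_\ell\cdot s)=\sum_is_i\big(D_i(0)-D_i(x)\big),$$
and let $g(s)=\sum_\ell(\omega_\ell\cdot s)^+$. Then $N=(2r+2)\binom q2q^2\le2k^4$.

The affine payoff $P(s)=\frac12\binom q2+\sum_is_i(D_i(0)-\frac12)$ satisfies
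$$P(s)-g(s)=\min_{x\in\{0,1\}^k}\Big[\tfrac12\tbinom q2+\sum_is_i\big(D_i(x)-\tfrac12\big)\Big].$$
Let $s(x)$ be the indicator vector of the $\binom q2$ assets with $D_i(x)=0$. The bracket vanishes at $s(x)$ and is at least $\frac12$ at every other grid point. So $P-g$ is zero at the points $s(x)$ and at least $\frac12$ on the rest of the grid.

Every function of two blocks of $x$ is a linear function of $s(x)$. Hence, for each $C$, there is a linear function $R_C$ with $R_C(s(x))=(1-\nu(C,x))^2$. For small $\gamma>0$ we have $P+\gamma R_C\ge g$ on the grid. Calls with strike $1$ vanish on the grid. By Lemma 7, adding enough of them gives a portfolio $P_C\in SR(g)$ that is tight at $s(x)$ exactly when $\nu(C,x)=1$. For each $x$ this happens for some $C$, so $E_{s(x)}$ is defined.

Fix a lift of each $P_C$. To each $e\in E$ associate the product set
$$\{C:\ e\text{ is not active at the lift of }P_C\}\times\{x:\ e\in E_{s(x)}\}.$$
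By (11), the union of these sets consists exactly of the pairs with $\nu\ne1$. There are $(q2^{q-1})^q$ pairs with $\nu=0$. Claim 3 gives
$$|E|\ge\Big(\frac q{2r+2}\Big)^q=2^k(2r+2)^{-k/r}.\qquad∎$$

*Proof of Claim 3.* We use induction on $p$; the case $p=0$ is trivial. For tuples $C',x'$ of length $p-1$, let $\mathcal C(C')$ and $\mathcal X(x')$ be the sets of last coordinates that extend them to members of $\mathcal C$ and $\mathcal X$. For $Y\subseteq\Sigma$ and $\sigma\in\Sigma$, define
$$\begin{aligned}\mathcal R_Y&=\{C':Y\in\mathcal C(C')\}\times\{x':\mathcal X(x')\cap Y\ne\emptyset\},\\ \mathcal R^\sigma&=\{C':\text{some member of }\mathcal C(C')\text{ contains }\sigma\}\times\{x':\sigma\in\mathcal X(x')\}.\end{aligned}$$
Every pair in one of these products extends to a pair in $\mathcal C\times\mathcal X$ with the same $\nu$. So the induction hypothesis applies to each product.

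Consider a pair with $\nu(C',x')=0$, $a=|\mathcal C(C')|\ge1$, and $b=|\mathcal X(x')|\ge1$. It has $ab$ extensions, and none has $\nu=1$. Hence every member of $\mathcal C(C')$ contains $\mathcal X(x')$, and $a\le2^{q-b}$. The pair lies in $a$ of the sets $\mathcal R_Y$ and in $b$ of the sets $\mathcal R^\sigma$. Separating the cases $b\le r$ and $b>r$ gives
$$ab\le ra+2^{q-r}b.$$
Sum this over all such pairs. The number of pairs in $\mathcal C\times\mathcal X$ with $\nu=0$ is then at most $r2^q+2^{q-r}q=(r+1)2^q$ times the bound for $p-1$. ∎

### 4.5. Proof of Theorem 5

A *model* consists of a random point $S\in\Gamma$ and a vector $\zeta\ge0$ whose call prices
$$c_{ij}=\mathbb E(S_i-K_{ij})^++\zeta_i$$
lie in $[\underline p_{ij},\overline p_{ij}]$. By Lemma 7, problem (1) is a feasible finite linear program, and its dual feasible points are the models. Since $U(0)=0$, a model exists. Strong duality gives
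$$U(g)=\max_{\text{models}}\ \mathbb Eg(S)+\lambda\cdot\zeta.\tag{12}$$

The idea is that, once the forward price of an asset is fixed, all its call prices can be maximized simultaneously. Fix an asset and omit its index. For $0\le f\le\overline G(1)$, let $H_f=\min\{f,\overline G\}$. This function is concave and its slopes are listed strikes. Both $H_f(0)\ge0$ and $H_f'=\overline G'\,\mathbf 1_{\{\overline G<f\}}$ are nondecreasing in $f$. Put
$$C_j(f)=H_f(0)+\int_0^1(H_f'(\tau)-K_j)^+d\tau=\max_{0\le\tau\le1}\big(H_f(\tau)-\tau K_j\big).$$
Then $C_0(f)=f$ and $C_j(f)\le\overline p_j$.

**Claim 4.** *The numbers $\tau_j$ exist. In every model, $f^*\le c_0\le\overline G(1)$ and $c_j\le C_j(c_0)$. Moreover, $C_j(f^*)\ge\underline p_j$.*

*The inequality $\ge$ in (4).* The box $\Omega(\tau)$ is piecewise constant. On each piece choose a vertex $S(\tau)$ that maximizes the convex function $g$. Choose $\zeta_i\in\{\underline G_i(0),\overline G_i(0)\}$ to maximize $\lambda_i\zeta_i$. With $\tau$ uniform on $[0,1]$, the resulting call prices lie between $C_{ij}(f_i^*)\ge\underline p_{ij}$ and $C_{ij}(\overline G_i(1))\le\overline p_{ij}$. So this is a model, and its value in (12) is the right side of (4).

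*The inequality $\le$ in (4).* Take any model $(S,\zeta)$ and put $f_i=c_{i0}$. With $\tau$ uniform, define
$$\tilde S_i(\tau)=H_{i,f_i}'(\tau^{(i)}),\qquad\tilde\zeta_i=H_{i,f_i}(0).$$
By Claim 4, $\tilde S(\tau)\in\Omega(\tau)$ and $\underline G_i(0)\le\tilde\zeta_i\le\overline G_i(0)$. Order the grid by the coordinates $\varepsilon\circ s$. Then $\tilde S(\tau)$ is nonincreasing, so its values lie on a maximal chain $o_0<o_1<\cdots$. Each step of this chain moves one coordinate across one gap between strikes, and every gap is crossed once.

We now use the greedy construction of Edmonds (1970); see Bach (2019) for products of chains. Let $\pi=\pi_{y,z}$ be the portfolio that agrees with $g$ on the chain and has $\sum_jy_{ij}=\lambda_i$. For $s\in\Gamma$, with $\wedge$ the minimum in the chosen order,
$$g(s)-g(o_0)=\sum_r\big[g(s\wedge o_r)-g(s\wedge o_{r-1})\big].$$
If step $r$ crosses a gap lying between $o_0$ and $s$, its term is at most $g(o_r)-g(o_{r-1})$ by supermodularity. Otherwise its term is zero. Hence $g\le\pi$ on $\Gamma$.

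In the coordinates $\varepsilon\circ s$, the successive slopes of $\pi$ in one coordinate are difference quotients of $g$ at increasing points of the chain. They are nondecreasing by convexity and supermodularity. Reflection preserves convexity, and in the original coordinates all these slopes are at most $\lambda_i$. So $\pi$ is convex in each $s_i\ge0$, that is, $y_{ij}\ge0$ for $j\ge1$.

Since $c_{i0}=C_{i0}(f_i)$, Claim 4 now yields
$$\mathbb Eg(S)+\lambda\cdot\zeta\le z+\sum_{i,j}y_{ij}c_{ij}\le z+\sum_{i,j}y_{ij}C_{ij}(f_i)=\mathbb Eg(\tilde S)+\lambda\cdot\tilde\zeta .$$
The last expression is at most the right side of (4). ∎

*Proof of Claim 4.* Take a model and put $\tau=\mathbb P(S>K_j)$. For every index $h$,
$$(S-K_j)^++K_j\mathbf 1_{\{S>K_j\}}\le(S-K_h)^++K_h\mathbf 1_{\{S>K_j\}}.$$
Thus $c_j+\tau K_j\le c_h+\tau K_h$ for all $h$, and so
$$\underline p_j+\tau K_j\le c_j+\tau K_j\le\min\{c_0,\overline G(\tau)\}.$$
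It follows that $\tau_j$ exists, that $\tau_j\le\tau$, and that $f^*\le c_0$. From $c_0\le c_h+K_h$ we get $c_0\le\overline G(1)$, and the last display gives $c_j\le C_j(c_0)$. Finally, $H_{f^*}(\tau_j)\ge\underline p_j+\tau_jK_j$ by the definitions of $\tau_j$ and $f^*$. Hence $C_j(f^*)\ge\underline p_j$. ∎

### 4.6. Proof of Theorem 6

We first compute all $\overline G_i$ and $\underline G_i$ in $O(N)$ operations. Fix an asset. The lines defining $\overline G$ are sorted by slope, so the usual stack scan finds their lower envelope in linear time.

Put $\sigma=\max_j\tau_j$. If $\sigma=0$, then $f^*=\max_j\underline p_j\le\overline G(0)$. If $\sigma>0$, then $f^*=\overline G(\sigma)$, because $\underline p_j+\tau_jK_j\le\overline G(\tau_j)$, with equality when $\tau_j>0$.

To find $\sigma$, start a pointer at $\tau=0$ and examine each $j$ once. By concavity, $\tau_j>\tau$ exactly when $\overline G(\tau)<\underline p_j+\tau K_j$ and the right slope of $\overline G$ at $\tau$ exceeds $K_j$. In that case, advance along the pieces of $\overline G$ to $\tau_j$. Stop if the pointer reaches $1$. It never moves back, so the work is linear.

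*Proof of (a).* We combine the monotonicity argument of Topkis (1978) with the threshold bisection used for parametric cuts (Hochbaum, 2001; Chambolle and Darbon, 2009). The signs $\varepsilon,\eta$ are found by a graph search along the nonzero weights.

In the coordinates $x=\varepsilon\circ s$, write $\Omega(\tau)=\prod_i[\underline x_i(\tau),\overline x_i(\tau)]$. Both endpoints are nonincreasing step functions with $O(m_i+1)$ steps. Write $A(\varepsilon\circ x)=a_0+a\cdot x$ and $w_i(T)=\sum_{\ell\in T}w_{\ell i}$. By (5), the integrand in (4) is $\max_T\phi_\tau(T)$, where
$$\phi_\tau(T)=a_0-\sum_{\ell\in T}\eta_\ell\kappa_\ell+\sum_i\psi_{i,\tau}\big(a_i+w_i(T)\big),\qquad\psi_{i,\tau}(v)=\underline x_i(\tau)\,v+\big(\overline x_i(\tau)-\underline x_i(\tau)\big)v^+ .$$
Each $\psi_{i,\tau}$ is convex, so $\phi_\tau$ is supermodular and has a largest maximizer $T(\tau)$.

For $\tau<\tau'$, the function $\psi_{i,\tau}-\psi_{i,\tau'}$ is nondecreasing. With $T=T(\tau)$ and $T'=T(\tau')$, this gives
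$$\phi_\tau(T\cup T')-\phi_\tau(T)\ge\phi_\tau(T')-\phi_\tau(T\cap T')\ge\phi_{\tau'}(T')-\phi_{\tau'}(T\cap T')\ge0.$$
Hence $T'\subseteq T$. It is therefore enough to find, for each option, the point at which it leaves $T(\tau)$.

Sort the $O(N)$ intervals on which $\Omega$ is constant. A subproblem consists of a range of intervals and disjoint sets $T_0,\Lambda$ with $T_0\subseteq T(\tau)\subseteq T_0\cup\Lambda$ on that range. We do not store $T_0$, but only the numbers $w_i(T_0)$ for assets occurring in $\Lambda$. Initially $T_0=\emptyset$ and $\Lambda$ contains all options.

At the median interval, write $v^+=\max_{\theta\in\{0,1\}}\theta v$ for each of these assets. Maximizing $\phi_\tau$ becomes a quadratic $0/1$ problem in the variables $\theta_i$ and the indicators $\chi_\ell$, $\ell\in\Lambda$. Its only products are $\theta_i\chi_\ell$, with coefficients $(\overline x_i-\underline x_i)w_{\ell i}\ge0$. Since $\theta_i\chi_\ell=\theta_i-\theta_i(1-\chi_\ell)$, this is a minimum-cut problem: products give arcs $i\to\ell$, and linear terms give source or sink arcs. Its size is proportional to the number of nonzero weights in $\Lambda$. The minimum cut with the largest source side gives $T(\tau)$.

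Continue with $(T(\tau),\Lambda\setminus T(\tau))$ on the earlier intervals and with $(T_0,\Lambda\cap T(\tau))$ on the later ones. Stop when the range or $\Lambda$ is empty. There are $O(\log N)$ levels. The sets $\Lambda$ on one level are disjoint, so their networks combine into one network with $O(N)$ arcs. Building it takes $O(N\log N)$ operations, including binary searches for the endpoints of the boxes.

Once the exit points are known, the $i$th summand of $\phi_\tau(T(\tau))$ is a step function with $O(m_i+d_i+1)$ steps. The integral then takes $O(N\log N)$ operations.

Under the integrality assumption, all capacities are polynomially bounded integers, since the endpoints of the boxes are signed strikes. For such capacities, van den Brand et al. (2023) compute an exact maximum flow on $O(N)$ arcs deterministically in $N^{1+o(1)}$ time. The required cut is read from the residual network. ∎

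*Proof of (b).* Discard assets with $\omega_i=0$ and take $\varepsilon_i=\operatorname{sign}\omega_i$. The integrand in (4) is the positive part of the nonincreasing function
$$\sum_{\omega_i>0}\omega_i\overline G_i'(\tau)+\sum_{\omega_i<0}\omega_i\underline G_i'(1-\tau)-\kappa .$$
The integral of this positive part is the largest integral of the function over an interval $[0,\tau]$. We have $\lambda_i=\omega_i^+$ and $\underline G_i(1)-\underline G_i(1-\tau)=(f_i^*-\overline G_i(1-\tau))^+$, so (6) follows.

The displayed function has $O(N)$ jumps. Test its sign at the median jump and discard half of the jumps, keeping the sum of those discarded on the left. Repeating this with linear-time selection (Blum et al., 1973) finds a maximizer $\tau^*$ of (6) in $O(N)$ operations.

It remains to construct the portfolio. The $i$th term of (6) is a minimum of $O(m_i+1)$ affine functions $\alpha+\theta\tau$. Each corresponds to a position that costs at most $\alpha$ and pays at least $(\omega_is_i-\theta)^+$, as follows.

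- If $\omega_i>0$, the pairs are $(\alpha,\theta)=\omega_i(\overline p_{ij},K_{ij})$. Buy $\omega_i$ calls with strike $K_{ij}$.
- If $\omega_i<0$, one pair is $(0,0)$, with the empty position. When $\sigma=0$ for this asset, no other pair is needed.
- If $\omega_i<0$ and $\sigma>0$, the other pairs are $\big(|\omega_i|(\overline p_{ij}+K_{ij}-f_i^*),\ \omega_iK_{ij}\big)$. By put-call parity, it suffices to super-replicate $-s_i$ at cost $-f_i^*$.

For the last case, omit $i$. Choose $l$ with $\tau_l=\sigma$, and let $K_h$ be the left slope of $\overline G$ at $\sigma$. Minimality of $\tau_l$ gives $K_h>K_l$ and $\overline p_h+\sigma K_h=\underline p_l+\sigma K_l=f^*$. Therefore the position
$$\frac{K_l(s-K_h)^+-K_h(s-K_l)^+}{K_h-K_l}\ \ge\ -s\qquad(s\ge0)$$
costs $-f^*$, as required.

By optimality of $\tau^*$, we can choose convex combinations $(\alpha_i,\theta_i)$ of the pairs active at $\tau^*$ so that $\Delta=\sum_i\theta_i-\kappa$ satisfies $\Delta^+=\tau^*\Delta$. One greedy pass through the intervals of active slopes finds them. Hold the corresponding combinations of positions, and $\Delta^+$ in cash. By convexity, the payoff is at least
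$$\sum_i(\omega_is_i-\theta_i)^++\Delta^+\ge(\omega\cdot s-\kappa)^+ .$$
The cost is at most $\sum_i\alpha_i+\tau^*\Delta$, which is the value (6). ∎
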